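# Contextual Treatment Selection Can Be Provably Inconsistent: A Square-Root Threshold for Uplift Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree ensembles are a standard way to turn a randomized experiment into a personalized treatment rule. Zhao, Fang and Simchi-Levi proposed two such ensembles, CTS and UCTS, and showed that UCTS is consistent when its node size $k$ satisfies $\ln n\ll k\ll n$. We show that the same statement is false for CTS. The cause is the rule by which a small node inherits the estimate of its parent, which rewards a tree for peeling off thin slabs. On a linear model with a constant treatment effect and $k\gg\sqrt n$, CTS can give the uniformly worse treatment to an arbitrarily large fraction of the population. In one dimension the threshold is exact: CTS is consistent for all strictly monotone models if and only if $k=o(\sqrt n)$. With $m\ge2$ candidate features per split, failure already occurs for $k\ge n^{2/(m+3)}\ln n$. The sample splitting after which UCTS is named is neither necessary nor sufficient for the repair, whereas its balance constraint cannot be dropped.

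## I. Introduction

A company that tests a new price usually shows it to a small share of its customers. When a tree is later grown on these data to decide who should see which price, the rare treatment runs out of samples long before the common one does. The Contextual Treatment Selection (CTS) algorithm [1] handles this by *inheritance*: a node with too few samples of a treatment keeps its parent's estimate for that treatment.

In [2] the same authors modify CTS in three ways. Leaves are estimated on held-out data, splits must be balanced, and the splitting feature is occasionally drawn at random. The resulting algorithm, UCTS, performs comparably in their experiments, and they offer provable consistency as its advantage. This raises a question that, to our knowledge, has not been studied. Is CTS actually inconsistent, and if so, which modification matters?

The three modifications are familiar from regression and causal forests. Held-out estimation is called honesty [3], [4]. Balanced and randomized splits are the usual way to make leaves shrink [4]–[7]. For additive regression functions, suitably tuned CART forests are consistent without them [8], [9]. Known causes of inconsistency include specially constructed distributions [10], fixed node size [11], and duplicated features [12].

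The closest results are those of Cattaneo, Klusowski and Tian [13] and Cattaneo, Klusowski and Yu [14]. They show that noise drives CART-type trees to cut near the boundary of a node, that honesty does not cure this, and that balance assumptions exclude it. The damage there is variance in a small region, and the integrated error can remain small.

The failure we find is a bias that can affect almost everyone. It occurs for linear models, at any bounded noise level, and for any number of trees. Inheritance turns CTS into a peeling procedure resembling the PRIM method of Friedman and Fisher [15], and each peeled slab receives a prediction computed far away from it. We prove the following.

- For $k\gg\sqrt n$, CTS can converge to the *worst* treatment on most of the feature space (Theorem 1).
- With $m\ge2$ candidate features, CTS is inconsistent for $k\ge n^{2/(m+3)}\ln n$, even under equal allocation (Theorem 2).
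- In one dimension, $\sqrt n$ is the exact threshold (Theorem 3). Below it, the error of one tree on the linear model is $k/\sqrt n$ up to logarithms (Theorem 4).
- UCTS stays consistent without honesty, and becomes inconsistent without balance (Theorem 5).

Section II describes the algorithms and Section III the data models. Section IV states the results, Section V concludes, and Section VI contains the proofs.

### A. Notations

The training set consists of $n$ independent copies of $(\mathbf X,T,Y)$, with features $\mathbf X\in[0,1]^d$, treatment $T\in\{1,\dots,K\}$, $K\ge2$, and response $Y$.

- $\mu(\mathbf x,t)=\mathbb E[Y\mid \mathbf X=\mathbf x,T=t]$, and $h^*(\mathbf x)$ is a treatment that maximizes it.
- A *box* $A$ is a product of intervals. Its volume is $|A|$, and $\mu_t(A)$ is the average of $\mu(\cdot,t)$ over $A$.
- $k=\mathtt{min\_split}$, $\lambda=\mathtt{n\_reg}$, $m=\mathtt{mtry}$ and $\ell=\ln n$.
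- Positive constants $c,C$ may change from line to line. They do not depend on $n$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over the boxes concerned.

## II. Algorithm

Fix $\rho\in(0,1]$. If treatment $t$ has $r_t$ training examples, each tree draws $\lceil\rho r_t\rceil$ of them, with or without replacement. Counting with multiplicity, let $n_t(A)$, $S_t(A)$ and $\bar y_t(A)$ be the number, response sum and response mean of the drawn examples in $A$ with treatment $t$. Put
$$N(A)=\sum_t n_t(A),\qquad v(A)=\rho n|A|.$$

### A. Splitting Criteria

At the root, $\hat y_t=\bar y_t$. For a child $A$ of a node $\phi$,
$$
\hat y_t(A)=\begin{cases}\dfrac{S_t(A)+\lambda\hat y_t(\phi)}{n_t(A)+\lambda}& \text{if } n_t(A)\ge k,\\[2mm] \hat y_t(\phi)&\text{otherwise.}\end{cases}\tag{1}
$$
Write $M=\max_t\hat y_t$. After multiplication by $N(\phi)$, the score that [1] and [2] give to an axis-parallel split of $\phi$ into $A$ and $A'$ is
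$$G=N(A)M(A)+N(A')M(A')-N(\phi)M(\phi).\tag{2}$$

Each node is offered one random coordinate with probability $\pi$, and $m$ distinct random coordinates otherwise. It takes the best split on these coordinates that leaves on each side at least one example and at least a fraction $\alpha<1/2$ of its examples. Ties may be broken arbitrarily.

### B. Termination Rules

A node is terminal if

1. $n_t<k$ for every $t$; or
2. no split has $G\ge0$; or
3. all its responses are equal.

All three rules are used in [1], and only the first in [2].

### C. Leaf Response Estimation

A leaf may report the values (1). Alternatively, when $\rho<1$ and sampling is without replacement, it may report *honest* estimates. These are the treatment-wise means of the undrawn examples in the leaf, with the parent's value used when there are none.

### D. Algorithm

The forest averages the estimates of $B$ trees, which are independent and identically distributed given the training set. Its rule $h_n$ selects a treatment with the largest average.

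**CTS** has $\alpha=\pi=0$ and reports (1). Our results on CTS hold for both sampling schemes and, unless stated otherwise, with or without rules 2 and 3. In particular they cover the algorithm published in [1].

**UCTS** has fixed $\alpha,\pi>0$, uses rule 1 only, and reports honest estimates.

## III. Data Models

The three models below have $K=2$ and arbitrary bounded noise. Let $p_t=\mathbb P\{T=t\}$.

### A. Linear Model

Let $p_1>p_2$, $\delta>0$, and
$$\mu(\mathbf x,1)=\sum_{j=1}^d x_j,\qquad \mu(\mathbf x,2)=\mu(\mathbf x,1)-\delta.\tag{3}$$
Treatment 1 is better for everyone. We assume that
$$w_0:=\frac{2\delta p_1}{p_1-p_2}+\mathbb I\{d\ge2\}\ln\frac{p_1}{p_2}<1 .$$

Informally, CTS fails here as follows. No split has a real gain, and a split into two large children scores $O(\sqrt n)$. Now cut a slab with fewer than $k$ examples of treatment 2 from the low end of the node. The mean of the remainder rises, while the slab keeps its parent's high estimate for treatment 2. This earns a spurious score of order $k$. When $k\gg\sqrt n$ the tree makes such cuts repeatedly, and every slab is assigned treatment 2.

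### B. Quadratic Model

Let $d\ge2$, $p_1\ge p_2$, $\psi(u)=1-36(u-\frac12)^2$, and
$$\mu(\mathbf x,1)=\sum_{j<d}x_j,\qquad\mu(\mathbf x,2)=\mu(\mathbf x,1)+\psi(x_d).\tag{4}$$
Treatment 2 is better exactly when $1/3<x_d<2/3$.

### C. Corner Model

Let $d\ge2$, $p_1>p_2$, and
$$\mu(\mathbf x,1)=\sum_{j=1}^dx_j,\qquad \mu(\mathbf x,2)=\mu(\mathbf x,1)-2+3\big(1-4\max_jx_j\big)^+.\tag{5}$$
Treatment 2 is better on $[0,1/12)^d$.

## IV. Consistency Analysis

### A. Consistency of Uplift Algorithms

**Definition 1** ([2]). An algorithm is *$L^2$ consistent* for a model if
$$R_n:=\mathbb E\{\mu(\mathbf X,h^*(\mathbf X))-\mu(\mathbf X,h_n(\mathbf X))\}^2\to0,$$
where $\mathbf X$ is an independent test point.

We assume the following throughout. Apart from the bound on $\lambda$, which admits any fixed value, this is the setting of the consistency theorem in [2].

- $\mathbf X$ is uniform on $[0,1]^d$, $T$ is independent of $\mathbf X$, and every $p_t>0$.
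- $|Y|\le C_Y$, and each $\mu(\cdot,t)$ is Lipschitz. The model does not depend on $n$.
- $k/\ell\to\infty$, $k/n\to0$, and $0\le\lambda\le\sqrt k$.

The number of trees may depend on $n$ unless we say that it is fixed.

### B. Recursive Partitioning

Nodes depend on the data, so we use bounds that hold for all boxes at once.

**Lemma 1.** For large $n$ there is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which, for all $t$ and all boxes $A$,
$$|n_t(A)-p_tv(A)|+|S_t(A)-p_tv(A)\mu_t(A)|\le C\big(\sqrt{\ell v(A)}+\ell\big).$$
For honest trees, the same holds on $\mathcal E$ for the undrawn examples, with $1-\rho$ in place of $\rho$.

*Proof.* See Appendix A.

Define the *imbalance* $e_t(A)=p_tN(A)-n_t(A)$, and let $\Xi=\sup_{t,A}|e_t(A)|$.

**Lemma 2.** The sequence $\Xi/\sqrt n$ is tight, and $\liminf_n\mathbb P\{\Xi<\varepsilon\sqrt n\}>0$ for every $\varepsilon>0$. If $d=1$, the process $e_t([0,u])/\sqrt n$ converges weakly, in the supremum norm, to $\sigma_tW(u)+\zeta_tu$. Here $W$ is a Brownian motion, $\sigma_t>0$, and $\zeta_t$ is a random variable.

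*Proof.* See Appendix B.

Let $G_t$ denote (2) with $\hat y_t$ in place of $M$. If $t$ attains $M(\phi)$, then $G\ge G_t$, with equality when $t$ also attains the maximum in both children. The next lemma shows how $G_t$ changes when inheritance begins.

**Lemma 3.** On $\mathcal E$, for large $n$, every split of a node $\phi$ into $A,A'$ satisfies the following.

(a) If $n_t(A),n_t(A')\ge k$, then $G_t=I_t\{\bar y_t(A)-\bar y_t(A')\}+O(\lambda)$, where
$$I_t=\frac{N(\phi)}{n_t(\phi)}\Big\{e_t(A)-\frac{N(A)}{N(\phi)}e_t(\phi)\Big\}.$$
Moreover $|I_t|\le C\min\{\Xi,\sqrt{\ell v_{\min}}\}$, where $v_{\min}=\min\{v(A),v(A')\}$.

(b) If $n_t(A)<k\le n_t(A')$, then $G_t=v(A)\{\mu_t(\phi)-\mu_t(A)\}+O(\sqrt{k\ell})$.

(c) If $n_t(A),n_t(A')<k$, then $G_t=0$.

*Proof.* See Appendix C.

**Definition 2.** A box is *full* if $n_t\ge k$ for every $t$. A split is *ordinary* if both children are full, and is a *peel* otherwise. The *lower* child is the one with the smaller values of the splitting coordinate.

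**Lemma 4.** In model (3), let $\alpha=0$ and $w\in(w_0,1)$. There is $c>0$ such that the following holds on $\mathcal E$ for large $n$. In every node whose sides are all at least $w$, and on every coordinate, any best peel has $G\ge ck$. Its non-full child is the lower one, and $\hat y_2\ge\hat y_1+c$ in every leaf inside that child.

*Proof.* See Appendix D.

### C. Inconsistency of CTS

**Theorem 1.** Apply CTS, with any $m$, to the linear model (3).

(i) If $k/\sqrt n\to\infty$, then $\mathbb P\{h_n(\mathbf x)=2\}\to1$ for every $\mathbf x\in[0,1-w_0)^d$.

(ii) If $\limsup k/\sqrt n>0$ and $B$ is fixed, then CTS is not $L^2$ consistent.

Both statements remain true when $\pi>0$.

*Proof.* See Appendix E.

For example, with $d=1$, a 90:10 allocation and $\delta=0.04$, asymptotically at least 91% of subjects receive the inferior treatment. In any dimension the fraction $(1-w_0)^d$ approaches one if we take $p_1$ close to $1/2$ and then $\delta$ small.

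When $k\ll\sqrt n$, Lemma 3 suggests that peeling takes over once nodes hold about $k^2$ examples. In higher dimensions this is still early enough to cause failure.

**Theorem 2.** Apply CTS to the quadratic model (4) with $2\le m\le d$. If
$$k\ge n^{2/(m+3)}\ln n,$$
then $\mathbb P\{h_n(\mathbf X)=1\}\to1$ and $R_n\to8/45$.

*Proof.* See Appendix F.

Thus the whole benefit of personalization is lost. For $m=25$, the value used in the 50-dimensional experiment of [2], the exponent is $1/14$. Theorems 1 and 2 also show that CTS with $m=d$ is inconsistent in every dimension at $k\asymp n^{2/(d+2)}$. This is the node size that balances bias and variance in Lipschitz regression.

### D. The Threshold in One Dimension

In the next theorem a model includes the number of treatments and their probabilities.

**Theorem 3.** Let $d=1$ and let $B$ be fixed. CTS is $L^2$ consistent for every model in which each $\mu(\cdot,t)$ is strictly monotone if and only if $k/\sqrt n\to0$. Without termination rule 2, the same equivalence holds for the larger class of models in which no $\mu(\cdot,t)$ is constant on an interval.

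*Proof.* See Appendix G.

Peeling leaves a trace below the threshold as well.

**Theorem 4.** In model (3), let $d=1$, $w_0<1/2$ and $k\le\sqrt n$. For one CTS tree grown on the training set itself, and for large $n$,
$$\frac{c}{\ln n}\cdot\frac{k}{\sqrt n}\;\le\;\mathbb P\{h_n(X)\ne h^*(X)\}\;\le\;C\sqrt{\ln n}\cdot\frac k{\sqrt n}.$$

*Proof.* See Appendix H.

By contrast, a UCTS tree errs on this model with probability at most $n^{-2}$. Each of its leaves holds at least $\alpha k$ drawn examples, so on $\mathcal E$ its two honest estimates differ by $\delta+o(1)$.

### E. Consistency of UCTS Revisited

**Theorem 5.** (i) UCTS is $L^2$ consistent whether its leaves report honest estimates or the values (1).

(ii) Set $\alpha=0$ in UCTS, keeping honesty and any $\pi$ and $m$. If $k/\sqrt n\to\infty$, the algorithm is not $L^2$ consistent for the corner model (5).

*Proof.* See Appendix I.

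The honest case of (i) is the theorem of [2]. The other case follows the known arguments of [5], [6], and is included to complete the comparison.

## V. Conclusion

Inheritance was introduced to stabilize the estimates of rare treatments. Placed inside the splitting criterion, it rewards a tree for hiding low responses in small children. The balance constraint of UCTS removes this option from large nodes, so the theoretical advantage of UCTS over CTS is real.

Our positive results for CTS are one-dimensional, and we do not know whether the exponent $2/(m+3)$ is sharp for $m\ge2$. All statements are asymptotic, and we make no claim about the size of the effect on the data sets of [1], [2].

## VI. Appendices

Throughout, $n$ is large. We use the following consequences of Lemma 1, valid on $\mathcal E$.

**(F1)** If $n_t(A)\ge k$, then $v(A)\ge(1-o(1))k/p_t$. If $n_t(A)<k$, then $v(A)\le(1+o(1))k/p_t$.

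**(F2)** If $v(A)\ge ck$, then $n_t(A)/v(A)-p_t$ and $\bar y_t(A)-\mu_t(A)$ are $O(\sqrt{\ell/v(A)})$ for every $t$.

**(F3)** If a node or candidate child has $n_t(A)\ge k$, then (1) gives $|\hat y_t(A)-\bar y_t(A)|\le2C_Y\lambda/n_t(A)$. Hence in any node $\hat y_t=\mu_t(A^*)+o(1)$, where $A^*$ is the last node with $n_t\ge k$ on the path from the root to that node.

Two further facts pass from a tree to the forest, for any $B$.

**(F4)** Let $K=2$. If one tree favors a given treatment at the test point by a fixed margin with probability tending to one, then the forest selects it with probability tending to one. Indeed, the fraction of other trees tends to zero in probability by Markov's inequality, and all estimates are bounded.

**(F5)** If the estimates of one tree converge in probability to $\mu(\mathbf X,t)$ for all $t$, then $R_n\to0$. By boundedness and Jensen's inequality the forest estimates converge in $L^2$, and the regret is at most twice their largest error.

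### A. Proof of Lemma 1

By Hoeffding's inequality, $|r_t-np_t|\le C\sqrt{n\ell}$ for all $t$ outside an event of probability $n^{-3}$. Condition on such treatment counts.

Fix a box $A$ and $g\in\{1,Y+C_Y\}$. By Bernstein's inequality, a sum of at most $n$ independent copies of $g\,\mathbb I\{\mathbf X\in A\}$ from one treatment lies within $C(\sqrt{\ell n|A|}+\ell)$ of its mean, except with probability $n^{-2d-3}$. This covers sampling without replacement and the undrawn examples. For sampling with replacement, apply it first to all $r_t$ examples and then conditionally to the resample. The conditional variance of the resampled sum is at most $C(n|A|+\ell)$.

Replacing $r_t$ by $np_t$ changes the mean by $O(|A|\sqrt{n\ell})$, which is within the claimed bound. Take a union bound over boxes with corners on the grid of mesh $1/n$. Every box lies between two grid boxes, the inner one possibly empty, whose volumes differ by at most $2d/n$. Since $g\ge0$, the bound extends to all boxes. $\square$

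### B. Proof of Lemma 2

Let $\nu_t=\lceil\rho r_t\rceil$ and write $n_t(A)=\nu_t|A|+\sqrt{\nu_t}\,\mathbb G_t(A)$. Given the treatment counts, the processes $\mathbb G_t$ are independent.

Boxes form a Donsker class. So without replacement, $\mathbb G_t$ converges to the Brownian bridge indexed by boxes. For such a class the bootstrap empirical process converges to the same bridge, conditionally in probability, when the sample and resample sizes both diverge [16, Theorem 3.6.3]. So with replacement, $\mathbb G_t$ converges to $\sqrt{1+\rho}$ times the bridge.

These limits hold along all diverging sequences of treatment counts. They are therefore joint with, and independent of, the normal limit of the vector with entries $(\nu_t-\rho np_t)/\sqrt n$.

Each $e_t(A)$ is a fixed linear combination of the quantities $n_s(A)-p_sv(A)$. Thus $(e_t/\sqrt n)_t$ converges to a tight centered Gaussian process. The law of such a process gives positive mass to every ball around zero, which proves the first two claims.

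For $d=1$, the limit is a linear function plus a nonzero combination of independent bridges. That combination is a multiple of $W(u)-uW(1)$. $\square$

### C. Proof of Lemma 3

(a) By (F2) and (F3), replacing $\hat y_t$ by $\bar y_t$ changes $G_t$ by $O(\lambda)$. Writing $\bar y_t(\phi)$ as a weighted mean over the children gives the product formula with
$$I_t=N(A)-\frac{N(\phi)n_t(A)}{n_t(\phi)}=\frac{n_t(A)n_t(A')}{n_t(\phi)}\Big\{\frac{N(A)}{n_t(A)}-\frac{N(A')}{n_t(A')}\Big\}.$$
The first expression equals the one in the lemma, so it is $O(\Xi)$. In the second, both ratios are $1/p_t+O(\sqrt{\ell/v_{\min}})$ and the prefactor is $O(v_{\min})$.

(b) Since $\hat y_t(A)=\hat y_t(\phi)$,
$$G_t=N(A')\{\hat y_t(A')-\hat y_t(\phi)\}=\frac{N(A')}{n_t(A')}\{n_t(A)\bar y_t(\phi)-S_t(A)\}+O(\lambda).$$
Here $v(A)=O(k)$. By Lemma 1 and (F2), the last bracket is $p_tv(A)\{\mu_t(\phi)-\mu_t(A)\}+O(\sqrt{k\ell})$, and the ratio is $1/p_t+O(\sqrt{\ell/k})$.

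(c) Both children inherit. $\square$

### D. Proof of Lemma 4

Let $w_j\ge w$ be the side of $\phi$ on the given coordinate. A peel has one non-full child $A$, a slab of thickness $o(1)$, and one full child. Since $p_1>p_2$, (F1) gives $n_2(A)<k$. In every full node, $\hat y_1-\hat y_2=\delta+o(1)$.

Let $g=\mu_1(\phi)-\mu_1(A)$. It equals $w_j/2+o(1)$ for a lower slab and $-w_j/2+o(1)$ for an upper slab.

If $n_1(A)<k$, the slab inherits both estimates, and Lemma 3(b) gives
$$G=G_1\le \frac{kw_j}{2p_1}+o(k).\tag{6}$$
If $n_1(A)\ge k$, then $G_1=o(k)$ by Lemma 3(a), and
$$G=G_1+N(A)\{\hat y_2(\phi)-\hat y_1(A)\}^+=v(A)(g-\delta)^++o(k).\tag{7}$$

For small fixed $\varepsilon>0$, the lower slab with $v(A)=(1-\varepsilon)k/p_2$ is of the second kind. We have
$$\frac{w_j/2-\delta}{p_2}-\frac{w_j}{2p_1}\ge\frac1{p_2}\Big\{\frac{w(p_1-p_2)}{2p_1}-\delta\Big\}>0.$$
So for small $\varepsilon$ the score of this slab exceeds the bound in (6) by at least $ck$. By (7), any best peel is therefore a lower slab with $n_2(A)<k\le n_1(A)$.

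Every leaf inside this slab has $\hat y_2=\mu_1(\phi)-\delta+o(1)$ and $\hat y_1=\mu_1(A^*)+o(1)$, where $A^*\subseteq A$ and $n_1(A^*)\ge k$. Let $q_i$ be the ratio of the $i$th sides of $A^*$ and $A$. By (F1), $\prod_iq_i\ge(1-o(1))p_2/p_1$.

The centers of $A^*$ and $A$ differ by $o(1)$ in coordinate $j$, and by at most $(1-q_i)/2\le\frac12\ln(1/q_i)$ in each other coordinate $i$. Hence
$$\hat y_2-\hat y_1\ge\frac w2-\delta-\frac{\mathbb I\{d\ge2\}}2\ln\frac{p_1}{p_2}-o(1)\ge\frac{w-w_0}2-o(1).\qquad\square$$

### E. Proof of Theorem 1

Fix $w\in(w_0,1)$, and consider a node whose sides are all at least $w$. It is full, it has a split with positive score by Lemma 4, and $\bar y_1\ne\bar y_2$ in it. So it is not terminal.

Each ordinary split has $G=G_1=O(\Xi+\lambda)$ by Lemma 3(a). For small $\varepsilon$, on the event $\mathcal F=\mathcal E\cap\{\Xi<\varepsilon k\}$, the selected split is therefore a peel as in Lemma 4, whichever coordinates are offered.

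Starting from the root, the upper children have the form $\prod_j(a_j,1]$. While such a box contains a point $\mathbf x\in[0,1-w)^d$, all its sides exceed $w$, and it is peeled again. Thus $\mathbf x$ eventually falls into a slab. On $\mathcal F$ the tree favors treatment 2 by a fixed margin throughout $[0,1-w)^d$.

In case (i), $\mathbb P(\mathcal F)\to1$ by Lemmas 1 and 2. Apply (F4), and let $w\downarrow w_0$.

In case (ii), the same lemmas give $\mathbb P(\mathcal F)\ge c$ along a subsequence. By conditional independence and Jensen's inequality, $\mathcal F$ holds for all $B$ trees with probability at least $c^B$. Hence $R_n\ge c^B\delta^2(1-w)^d$ along that subsequence. $\square$

### F. Proof of Theorem 2

Work on $\mathcal E$. Let $w_*=C_1\sqrt{\ell/k}$, with $C_1$ a large constant. Call a node $\phi$ *active* if

1. its $d$th side is $[0,1]$;
2. at most $m-2$ of its other sides are shorter than $w_*$; and
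3. $v(\phi)\ge4k/p_2$.

The root is active.

**Every split of an active node has $G=G_1$.** The mean of $\psi$ over $[0,1]$ is $-2$. The mean of $(u-\frac12)^2$ over $[0,s]$ is $s^2/3-s/2+1/4\ge1/16$. By symmetry, the mean of $\psi$ over any $[0,s]$ or $[s,1]$ is at most $-5/4$.

For a split on coordinate $d$, each child thus has $\hat y_1=\mu_1(\phi)+o(1)$ and $\hat y_2\le\mu_1(\phi)-5/4+o(1)$. For another coordinate and a child $A$, each of $\hat y_1(A)$ and $\hat y_2(A)+2$ is within $o(1)$ of $\mu_1(\phi)$ or $\mu_1(A)$. These two numbers differ by at most $1/2$. So treatment 1 attains the maximum in $\phi$ and in both children.

**The selected split.** At least $m-1$ offered coordinates differ from $d$. Let $w$ be the longest side among them, so that $w\ge w_*$. On that side take the lower child with $v(A)=k/2$. Its relative volume is at most $1/16$, so Lemma 3(b) gives
$$G\ge\tfrac{15}{64}kw-C\sqrt{k\ell}\ge kw/5$$
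for large $C_1$. Since $\phi$ is full and $\bar y_1(\phi)\neq\bar y_2(\phi)$, it is not terminal.

A split on coordinate $d$ has $\mu_1(A)=\mu_1(A')=\mu_1(\phi)$. By Lemma 3 and (F2) its score is $O(\sqrt{k\ell})$, so it is not selected when $C_1$ is large. Neither is a split in case (c) of Lemma 3 with $t=1$.

If the selected split is in case (a), then $kw/5\le Cw\sqrt{\ell v_{\min}}+C\sqrt{k\ell}$. For large $C_1$ this gives
$$v_{\min}\ge ck^2/\ell.\tag{8}$$
Otherwise it is in case (b), and we call the child with $n_1<k$ a *slab*.

**Slabs favor treatment 1.** In every leaf inside a slab $A$ cut from $\phi$, we have $\hat y_1=\mu_1(\phi)+o(1)$. The estimate $\hat y_2$ comes either from $\phi$ or from some $A^*\subseteq A$ with $n_2(A^*)\ge k$. In the second case, (F1) and $p_1\ge p_2$ give $|A^*|/|A|\ge1-o(1)$, so $\mu_2(A^*)=\mu_2(A)+o(1)$. In both cases $\hat y_2\le\mu_1(\phi)-3/2+o(1)$.

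**Slabs cover almost everything.** Follow the tree from the root, and stop at each slab and at each other inactive node. Call the latter *remainders*. A remainder violates condition 2 or 3, so its volume is at most $w_*^{m-1}+Ck/n$.

If no split of case (a) is encountered, there is one remainder. Otherwise, assign to each remainder the last node on its path that was created by such a split. From that node a single chain of case (b) splits leads to the remainder, so the assigned nodes are distinct and disjoint. By (8) there are at most $Cn\ell/k^2$ of them. The total volume of the remainders is therefore at most
$$C\Big(1+\frac{n\ell}{k^2}\Big)\Big\{\Big(\frac\ell k\Big)^{(m-1)/2}+\frac kn\Big\}=C\,\frac{n\ell^{(m+1)/2}}{k^{(m+3)/2}}+o(1)\le\frac C\ell+o(1).$$

By (F4), $\mathbb P\{h_n(\mathbf X)=1\}\to1$. Consequently $R_n\to\int_0^1(\psi^+)^2=8/45$. $\square$

### G. Proof of Theorem 3

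Necessity follows from Theorem 1(ii). For sufficiency, let $k=o(\sqrt n)$, fix $x,\eta\in(0,1)$, and work on $\mathcal E$. Call a node *long* if its length is at least $\eta$.

**Long nodes are split.** They are full, so rule 1 does not apply. By compactness, the oscillation of each $\mu(\cdot,t)$ over long intervals is bounded below. So (F2) excludes rule 3.

Suppose rule 2 is used and the model is strictly monotone. Let $t$ attain $M(\phi)$, and cut off a child with $v(A)=k/2$ at the end where $\mu(\cdot,t)$ is smallest. By compactness $\mu_t(\phi)-\mu_t(A)\ge c$, so Lemma 3(b) gives $G\ge G_t>0$.

**Peels have small scores.** In a peel of a long node, the non-full child has $N(A)=O(k)$. The other child has $\hat y_t(A')-\hat y_t(\phi)=O(k/n)$ for all $t$. Hence
$$G\le Ck.\tag{9}$$

**With probability tending to one, $x$ is not in a non-full child of a long node.** By symmetry consider lower children. The parent $\phi=(a,b]$ would then satisfy
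$$x-Ck/n\le a\le x,\qquad b-a\ge\eta.\tag{10}$$
We find a split that beats (9) in all such nodes simultaneously.

Fix $t$, and let $q(s)=\mu_t([x,s])$. Then $q(s)\to\mu(x,t)$ as $s\downarrow x$, but $q$ is not constant on any $(x,x+\varepsilon)$. So there are points $s_i\downarrow x$, all below $\min\{1,x+\eta/4\}$, for which $q(s_i)$ is strictly monotone in $i$.

Let $U_r$ be the set of bounded functions $z$ for which some $i,i'\le r$ satisfy $q(s_i)>q(s_{i'})$ and
$$z(s_i)-z(x)>\tfrac4\eta\|z\|_\infty(s_i-x)+\tfrac1r,\qquad z(s_{i'})-z(x)<-\tfrac4\eta\|z\|_\infty(s_{i'}-x)-\tfrac1r .$$
These sets are open and increase with $r$.

By Blumenthal's zero-one law, almost surely $W(s_i)-W(x)$ exceeds $\sqrt{s_i-x}$ infinitely often and falls below $-\sqrt{s_i-x}$ infinitely often. The limit process in Lemma 2 therefore lies in $\bigcup_rU_r$ almost surely. With $Z_n(u)=e_t([0,u])/\sqrt n$, the portmanteau theorem gives
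$$\lim_{r\to\infty}\liminf_{n\to\infty}\mathbb P\{Z_n\in U_r\}=1.\tag{11}$$

Fix $r$, suppose $Z_n\in U_r$, and let $\phi$ satisfy (10). For $s\in\{s_i,s_{i'}\}$, the split with $A=(a,s]$ is ordinary, and
$$e_t(A)=\sqrt n\{Z_n(s)-Z_n(x)\}+O(k),\qquad \frac{N(A)}{N(\phi)}\le\frac{2(s-x)}\eta,\qquad|e_t(\phi)|\le2\sqrt n\|Z_n\|_\infty .$$
Thus $I_t\ge\sqrt n/(2r)$ at $s_i$, and $I_t\le-\sqrt n/(2r)$ at $s_{i'}$. Also,
$$\bar y_t(A)-\bar y_t(A')=\frac{n_t(\phi)}{n_t(A')}\{q(s)-\bar y_t(\phi)+o(1)\}.$$

Let $\gamma>0$ be the smallest gap among $q(s_1),\dots,q(s_r)$. Whatever the value of $\bar y_t(\phi)$, either $q(s_i)-\bar y_t(\phi)\ge\gamma/2$ or $q(s_{i'})-\bar y_t(\phi)\le-\gamma/2$. By Lemma 3(a), one of the two splits has $G_t\ge c\sqrt n$.

By (11), this holds for all $t$ at once with probability arbitrarily close to one. Taking $t$ to attain $M(\phi)$ gives a split with $G\ge c\sqrt n>Ck$, so no peel is selected.

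**Conclusion.** With probability tending to one, the path to $x$ reaches a full node of length less than $\eta$. By (F3), all estimates at $x$ then have error at most $C_L\eta+o(1)$, where $C_L$ is the Lipschitz constant. Let $\eta\downarrow0$ and apply (F5). $\square$

### H. Proof of Theorem 4

Sort the examples by their feature, and identify nodes with rank intervals $(a,b]$. Let $H(i)$ be the number of treatment 1 examples among the first $i$, minus $p_1i$. This is a centered random walk, independent of the features, with steps bounded by one.

By Hoeffding's inequality, outside an event of probability $n^{-2}$,
$$|H(j)-H(i)|\le2\sqrt{\ell(j-i)}\quad\text{for all }i<j.\tag{12}$$
Assume (12) and $\mathcal E$. Let
$$\beta_{a,b}(s)=H(s)-H(a)-\frac{s-a}{b-a}\{H(b)-H(a)\}$$
be the height of $H$ above its chord. Consider a node $\phi=(a,b]$ whose length is bounded below. By Lemma 3(a), an ordinary split at rank $s$ has
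$$G=G_1=\Big\{\frac{|\phi|}{2p_1}+o(1)\Big\}\beta_{a,b}(s)+O(\lambda).\tag{13}$$

**Lower bound.** By Donsker's theorem and the full support of Wiener measure, the event
$$|H(i)-100\sqrt n\,(i/n)^2|\le\sqrt n\quad\text{for all }i\le n\tag{14}$$
has probability bounded below. Assume that it occurs.

A node with at least $n/2$ examples satisfies Lemma 4 for a fixed $w\in(w_0,1/2)$. Its selected split is therefore of one of two kinds. It may peel off a lower slab, on which the tree errs. Or it is ordinary, and by (13) has $\beta_{a,b}(s)\ge4\kappa k$ for a constant $\kappa\in(0,1]$. In the second case (14) gives $(s-a)(b-s)\le n^2/50$, so the smaller child has at most $0.08n$ examples.

Follow the larger child from the root to the last node $(a_*,b_*]$ with at least $n/2$ examples. That node has at most $0.58n$ examples. Put $z=(a_*+b_*)/2$. Both endpoints of every node in this chain are at distance at least $n/4$ from $z$.

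Let $\Phi(a,b)$ be the value at $z$ of the chord of $H$ over $[a,b]$. By (14),
$$\Big|\Phi(a,b)-100\sqrt n\,\frac{z^2+(z-a)(b-z)}{n^2}\Big|\le\sqrt n .$$
So along the chain $\Phi$ falls by at least $\{100(3/16-0.29^2)-2\}\sqrt n\ge8\sqrt n$.

Moving one endpoint to $s$ changes $\Phi$ by $\beta_{a,b}(s)$ times a factor in $[1/4,1]$. Each ordinary split therefore raises $\Phi$ by at least $\kappa k$. A run of consecutive peels that removes $L$ examples moves only the left endpoint, and by (12) it lowers $\Phi$ by at most $4\sqrt{\ell L}$.

Suppose the maximal runs remove $L_1,\dots,L_r$ examples. They are separated by at least $r-1$ ordinary splits. Using $4\sqrt{\ell L}\le\kappa k+4\ell L/(\kappa k)$, we get
$$8\sqrt n\le\sum_{i=1}^r4\sqrt{\ell L_i}-(r-1)\kappa k\le\kappa k+\frac{4\ell}{\kappa k}\sum_{i=1}^rL_i .$$
Since $k\le\sqrt n$, this yields $\sum_iL_i\ge\kappa k\sqrt n/\ell$. By (F2), each peeled slab has $|A|\ge N(A)/(2n)$. So with probability bounded below, the tree errs on a set of length at least $\kappa k/(2\ell\sqrt n)$.

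**Upper bound.** Suppose the tree selects treatment 2 at a fixed point $x$. The leaf of $x$ is then not full. Let $\phi=(a,b]$ be the last full node on its path, and let $A$ be the child of $\phi$ containing $x$.

In that leaf, $\hat y_2=\mu_1(\phi)-\delta+o(1)$ and $\hat y_1=\mu_1(A^*)+o(1)$, where $A^*=\phi$ or $A^*\subseteq A$. Since $\hat y_2\ge\hat y_1$ and $|A|=o(1)$, it follows that $|\phi|\ge\delta$ and that $A$ is the lower child.

By (9) and (13), $\beta_{a,b}(s)\le Ck$ for every ordinary split of $\phi$. The same bound is immediate when $s-a=O(k)$. So it holds for all $s\le(a+b)/2$. By (12), the slope of the chord is at most $\theta=C\sqrt{\ell/n}$.

Let $i$ be the number of features not exceeding $x$, so that $0\le i-a\le Ck$. We obtain
$$H(i+u)-H(i)-\theta u\le C_2k\quad\text{for }0\le u\le L:=\lfloor\delta n/8\rfloor,\tag{15}$$
with a constant $C_2$. It remains to show that (15) has unconditional probability $O(k\theta)$. The index $i$ is independent of $H$, which we extend beyond $n$ by independent steps.

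Put $D=C_2k+2$, $\sigma^2=p_1p_2$ and $Q=\sigma^2/(2\theta)$. If $D>Q-2$, then $k\theta\ge c$ and there is nothing to prove. Otherwise, stop
$$V_u=D+\theta u-H(i+u)+H(i)$$
at the first time $\tau$ at which $V_u<2$, $V_u>Q-2$ or $u=L$. Up to that time $0\le V_u\le Q$. Optional stopping gives $\mathbb EV_\tau=D+\theta\,\mathbb E\tau$ and
$$\sigma^2\,\mathbb E\tau\le\mathbb EV_\tau^2\le Q\,\mathbb EV_\tau=QD+\tfrac12\sigma^2\,\mathbb E\tau .$$
Hence $\mathbb E\tau\le D/\theta$ and $\mathbb EV_\tau\le2D$.

Event (15) forces $V_\tau>Q-2$ or $\tau=L$. By Markov's inequality its probability is at most $2D/(Q-2)+D/(\theta L)=O(k\theta)$. This bound is uniform in $x$. $\square$

### I. Proof of Theorem 5

(i) Fix a depth $r$ and work on $\mathcal E$. Nodes of depth at most $r$ contain at least $\alpha^r\rho n$ examples, so they are full. Halving any side of such a node is an admissible split. By (F2), the selected split multiplies the side it cuts by at most $1-\alpha/2$ in each child.

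Each coordinate is the only one offered with probability at least $\pi/d$, independently of the past. So each side of the depth $r$ node containing $\mathbf X$ has expectation at most $\{1-\pi\alpha/(2d)\}^r+o(1)$.

Each reported estimate is within $o(1)$ of the average of $\mu(\cdot,t)$ over a sub-box of that node. For the values (1) this is (F3). For honest estimates it follows from Lemma 1, because every leaf has $N\ge\alpha k$. Let $r\to\infty$ and apply (F5).

(ii) By Lemmas 1 and 2 we may work on an event, of probability tending to one, on which $\mathcal E$ holds and $\Xi=o(k)$. Consider a node $\phi=\prod_j(a_j,1]$ with all $a_j\le1/2$.

Since $d\ge2$, each candidate child keeps some side $(a_i,1]$, of which at most a quarter lies in $[0,1/4]$. So $\mu_2(A)\le\mu_1(A)-5/4$ for $A=\phi$ and for each candidate child $A$. Also $|\mu_1(A)-\mu_1(\phi)|\le1/2$. Hence treatment 1 attains every maximum in (2), and $G=G_1$.

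Splits in cases (a) and (c) of Lemma 3 have score $o(k)$. On any coordinate, the lower child with $v(A)=k/2$ gives a score of at least $k/8-o(k)$. By Lemma 3(b), the selected split therefore removes a lower slab with $n_1(A)<k$ and $v(A)\ge k/5$. Since $p_1>p_2$, (F1) gives $n_2(A)<k$, so the slab is a leaf. By Lemma 1, its honest estimates favor treatment 1 by at least one.

As in Appendix E, every point of $[0,1/2)^d$ ends in such a leaf. By (F4), $\mathbb P\{h_n(\mathbf x)=1\}\to1$ on $[0,1/12)^d$, where treatment 2 is strictly better. $\square$
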